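\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}

\title{On the density and the width of\\ non-$k$-colorable graphs of large girth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The \emph{width} $W_k(G)$ of a non-$k$-colorable graph $G$ is the least level
at which the consistency algorithm rejects it. Atserias, Dawar, and Verbitsky
proved that $W_3(G)$ exceeds one sixteenth of the girth of~$G$.
We settle the extremal problem underlying bounds of this kind: how dense must
a graph of large girth be in order to obstruct a $k$-coloring?

Let $k\ge3$ and $0<\eps\le1$. We prove that every graph of maximum average degree
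at most $2(k-1-\eps)$ is $k$-colorable, provided that its girth exceeds a fixed
polynomial in $k/\eps$. The same is true for list and correspondence colorings.
For $\eps=0$, no lower bound on the girth suffices, by a construction of
Kostochka and Ne\v{s}et\v{r}il. It follows that the infimum of $|E|/|V|$ over
$(k+1)$-critical graphs of girth at least $g$ tends to $k-1$ as $g\to\infty$.
In particular, 4-critical graphs of large girth have at least $(2-o(1))|V|$ edges,
whereas the optimal coefficient without a girth assumption is~$5/3$.

For each fixed $k\ge3$, we deduce that every non-$k$-colorable graph of girth $g$
satisfies $W_k(G)\ge(2k-3)^{g/2-o(g)}$. The same lower bound holds for its
number of vertices.
\end{abstract}

\section{Introduction}

\paragraph{The width of a graph.}

The consistency algorithm of level $w$ tests a graph $G$ for $k$-colorability
by searching for a \emph{$w$-strategy}. This is a nonempty family of proper partial
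$k$-colorings, each defined on at most $w$ vertices, that is closed under restriction
and in which every coloring of fewer than $w$ vertices extends to any further vertex.
If $G$ is not $k$-colorable, its \emph{width} $W_k(G)$ is the least $w$ for which
there is no $w$-strategy. Equivalently, $W_k(G)$ is the number of pebbles that Spoiler
needs in the existential pebble game on $G$ and $K_k$, or the number of variables needed to
distinguish $G$ from $K_k$ by an existential-positive sentence~\cite{KolaitisV95}.

Atserias, Dawar, and Verbitsky \cite{ADV} showed that the maximum of $W_3(G)$ over
$n$-vertex graphs is linear in~$n$. They also proved a bound that applies to
\emph{every} non-3-colorable graph, namely
\begin{equation}\label{eq:adv}
W_3(G)>\tfrac1{16}\,g(G),
\end{equation}
where $g(G)$ is the girth of $G$. For 3-colorings, this superseded a sublogarithmic
bound implicit in the work of Ne\v{s}et\v{r}il and Zhu~\cite{NesetrilZ96}.

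\paragraph{From girth to density.}

By the \emph{density} of a graph we mean the number of its edges divided by the number
of its vertices. Lower bounds on the width are commonly obtained by showing that
all small subgraphs have low density, and that partial colorings of such subgraphs
can be extended; see, e.g., \cite{AtseriasD22,BeameCMM05}. In a graph of large girth,
even subgraphs of exponential size have low density~\cite{AlonHL02}.
Greedy coloring handles all densities below $k/2$, and this already yields
an exponential version of \eqref{eq:adv}, with the right-hand side $(k-1)^{g/2-o(g)}$.
We are led to the following question. Up to what density are
graphs of large girth $k$-colorable?

The answer cannot exceed $k-1$. Kostochka and Ne\v{s}et\v{r}il \cite{KostochkaN99}
showed that there are $(k-1)$-degenerate graphs of arbitrarily large girth that are
not $k$-colorable; see also~\cite{AlonKRWZ16}.

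\paragraph{The density threshold.}

Our main result (Theorem~\ref{thm:main}) shows that the answer is exactly $k-1$,
for every $k\ge3$. If $0<\eps\le1$, all subgraphs of $G$ have density at most
$k-1-\eps$, and
\begin{equation}\label{eq:g0}
g(G)\ge g_0(k,\eps)=C\,k^2\eps^{-4}\log^2(k/\eps),
\end{equation}
where $C$ is an absolute constant, then $G$ is $k$-colorable.
We prove this for list colorings and correspondence colorings, and we allow
lists of different sizes.

A graph is \emph{$(k+1)$-critical} if it is not $k$-colorable but all its proper
subgraphs are. Let $d_k(g)$ be the infimum of the densities of $(k+1)$-critical
graphs of girth at least $g$. We obtain (Corollary~\ref{cor:critical})
\begin{equation}\label{eq:limit}
\lim_{g\to\infty}d_k(g)=k-1\qquad\text{for every }k\ge3.
\end{equation}

\paragraph{Consequences for the width.}

Lists of different sizes account for pebbled vertices.
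As a result, in a graph of large girth the width is at least proportional to
the order of the smallest subgraph of density above $k-1-\eps$ (Theorem~\ref{thm:width}).
For fixed $k\ge3$ and every non-$k$-colorable graph $G$ of girth $g$, this gives
\begin{equation}\label{eq:width}
W_k(G)\ge(2k-3)^{g/2-O(g^{4/5})}.
\end{equation}
In particular, \eqref{eq:adv} improves to $W_3(G)\ge3^{g/2-o(g)}$.
Exponential growth is the right order: the width never exceeds the number of vertices,
and there are non-$k$-colorable graphs of girth at least $g$ on $2^{O(g)}$
vertices~\cite{Erdos59}. We do not know whether the base in \eqref{eq:width} is optimal.

It also follows from \eqref{eq:width} that a non-3-colorable graph on $n$ vertices has
a cycle of length at most $(2+o(1))\log_3n$. The classical bound of
Erd\H{o}s \cite{Erdos62} has $\log_2n$ in place of $\log_3 n$.

\paragraph{The method.}

We show that no vertex of a sparse colorable instance is \emph{frozen}, that is,
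has the same color in all colorings. Two facts are played against each other.
First, in any given coloring, almost all vertices can be recolored by a change
of bounded radius (Section~\ref{s:loose}). This is where the value $k-1$ comes from.
Second, if one vertex is frozen, then by fixing the colors on a suitable tree we can
freeze many more, in number proportional to the size of the tree.
Moreover, the tree can be kept away from a prescribed region (Section~\ref{s:frozen}).

Suppose that several such trees have been grown far apart from each other.
We apply the first fact to a region that surrounds them. Some frozen vertex
can be recolored inside this region, so the obstacle to recoloring it lies outside.
This gives a frozen vertex outside the region, from which we grow one more tree.
The process never stops, which is impossible in a finite graph (Section~\ref{s:main}).
The argument proves existence only; we do not obtain an efficient coloring algorithm.

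Several ingredients are borrowed. Closures of vertex sets are standard in width
lower bounds, and we define them by a potential function in the manner of
Kostochka and Yancey~\cite{KostochkaY14}.
The count of Kempe components in Section~\ref{s:loose} is the one used to bound the size
of uniquely colorable graphs~\cite{Xu90}. Its iteration is similar to the peeling
processes used to study frozen vertices in random graphs~\cite{Molloy18}.
Growing a structure of vertices that block a desired change is reminiscent of
Haxell's alternating trees~\cite{Haxell95}.

\paragraph{Related work: The density of critical graphs.}

Kostochka and Yancey \cite{KostochkaY14} proved that a $(k+1)$-critical graph on $n$
vertices has at least $\bigl(\frac{k+1}2-\frac1k\bigr)n-O(k)$ edges, and this coefficient
is optimal. For $k=3$ it equals $5/3$. Improvements for graphs without short cycles or
without large cliques can be found in \cite{GouldLP22,LiuP17}.
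Kostochka and Stiebitz \cite{KostochkaS00} showed that triangle-free $(k+1)$-critical
graphs have density at least $k-o(k)$, which is an asymptotic form of \eqref{eq:limit}
for $k\to\infty$. To our knowledge, the limit in \eqref{eq:limit} was not known for
any $k\ge3$.

Our theorem has two other predecessors. Kostochka \cite{Kostochka78} proved that graphs
of maximum degree $\Delta$ and large girth are $(\lfloor\Delta/2\rfloor+2)$-colorable.
Apart from the value of the girth, this is a special case of our result.
Alon and Tarsi \cite{AlonT92} proved that a bipartite graph is $k$-choosable if all its
subgraphs have density at most $k-1$. Thus, at an arbitrarily small cost in density,
large girth can replace bipartiteness.

\section{Sparse instances and closed sets}\label{s:closed}

\paragraph{Graph-theoretic preliminaries.}

Graphs are finite and simple. Let $G$ be a graph with vertex set $V$.
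For disjoint sets $X,Y\subseteq V$, we write $e(X)$ for the number of edges inside $X$,
$e(X,Y)$ for the number of edges between $X$ and $Y$, and $N(X)$ for the set of vertices
outside $X$ that have a neighbor in $X$. A set $X$ is \emph{connected}, or has
\emph{radius} $d$, if this is true of the induced subgraph $G[X]$.
We use two facts about balls without further comment.
If the maximum degree is at most $\Delta$, where $\Delta\ge2$, then a ball of radius $d$
has at most $\Delta^{d+1}$ vertices. If $g(G)>2d+1$, then such a ball induces a tree.

\paragraph{Instances.}

We work with the correspondence colorings of Dvo\v{r}\'ak and Postle~\cite{DvorakP18}.
An \emph{instance} consists of a graph $G$, a finite \emph{list} $L(v)$ of colors for each
vertex $v$, and a matching between $L(u)$ and $L(v)$, not necessarily perfect, for each
edge $uv$. Matched colors are said to \emph{conflict}. Thus, a color of a vertex conflicts
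with at most one color of each neighbor. A \emph{coloring} is a choice of
$c(v)\in L(v)$ for all $v$ with no conflicts. Ordinary and list colorings are the case
in which equal colors conflict.

Every induced subgraph of $G$ carries an instance. A coloring $c$ of $G[Y]$ also
determines a \emph{residual instance} on $G-Y$, obtained by deleting from the lists all
colors that conflict with $c$. The colorings of the residual instance correspond exactly to
the extensions of~$c$.

\paragraph{Closed sets.}

For $\eps>0$ and $X\subseteq V$, let
$$
\pi_\eps(X)=\sum_{v\in X}\bigl(|L(v)|-1-\eps\bigr)-e(X).
$$
An instance is \emph{$\eps$-sparse} if $\pi_\eps(X)\ge0$ for all $X$.
When all lists have size $k$, this means that all subgraphs have density at most $k-1-\eps$.
A set $Y$ is \emph{$\eps$-closed} if $\pi_\eps(Y')\ge\pi_\eps(Y)$ for all $Y'\supseteq Y$.
For $v\notin Y$, put
$$
\ell_Y(v)=|L(v)|-e(\{v\},Y).
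$$
If $X$ is disjoint from $Y$, then
\begin{equation}\label{eq:marginal}
\pi_\eps(Y\cup X)-\pi_\eps(Y)=\sum_{v\in X}\bigl(\ell_Y(v)-1-\eps\bigr)-e(X).
\end{equation}
After $Y$ is colored, at least $\ell_Y(v)$ colors remain at $v$. Hence, every coloring of
an $\eps$-closed set leaves an $\eps$-sparse residual instance.

\begin{lemma}\label{lem:closure}
In an $\eps$-sparse instance with lists of size at most $k$, every set $X$ is contained
in an $\eps/2$-closed set $Y$ with $|Y|\le2k|X|/\eps$.
\end{lemma}

\begin{proof}
Let $Y$ minimize $\pi_{\eps/2}$ among the supersets of $X$. Then $Y$ is $\eps/2$-closed, and
$\frac\eps2|Y|\le\pi_{\eps/2}(Y)\le\pi_{\eps/2}(X)\le k|X|$.
\end{proof}

From now on, $h\ge2$ and $\Delta\ge2$ are integers. A vertex $v\notin Y$ is
\emph{$Y$-narrow} if $\ell_Y(v)=2$ and \emph{$Y$-wide} if $\ell_Y(v)\ge3$.
For $Y=\emptyset$ we just say \emph{narrow} and \emph{wide}.

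\begin{lemma}\label{lem:narrow}
If $Y$ is $1/h$-closed, then every vertex outside $Y$ is $Y$-narrow or $Y$-wide, and
every connected set of $Y$-narrow vertices has at most $h$ elements.
\end{lemma}

\begin{proof}
Taking $X=\{v\}$ in \eqref{eq:marginal} gives $\ell_Y(v)>1$. If $X$ is a connected set of
$Y$-narrow vertices, then \eqref{eq:marginal} gives $|X|-1\le e(X)\le(1-1/h)|X|$.
\end{proof}

The closure in Lemma~\ref{lem:closure} can contain arbitrary vertices.
The next lemma shows that a family of distant trees can be closed without adding any
wide vertex.

\begin{lemma}\label{lem:distant}
In a $2/h$-sparse instance, let $Z_1,\ldots,Z_t$ be connected sets of radius at most $d$,
with pairwise distances at least $4h+2$. Suppose that $g(G)>2d+4h+1$.
Then $Z=Z_1\cup\dots\cup Z_t$ is contained in a $1/h$-closed set $A$ such that every vertex
of $A\setminus Z$ is narrow and lies within distance $h$ of~$Z$.
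\end{lemma}

\begin{proof}
Consider the components of the subgraph induced by the narrow vertices.
By Lemma~\ref{lem:narrow} with $Y=\emptyset$, each has at most $h$ vertices.
Obtain $A$ from $Z$ by adding all these components that meet $Z\cup N(Z)$.
Every vertex of $A$ is joined to some $Z_i$ by a path of length at most $h$ inside $A$,
and all vertices of $N(A)$ are wide. We claim that
\begin{equation}\label{eq:one-edge}
e(X,A)\le1\quad\text{for every connected }X\subseteq V\setminus A\text{ with }|X|\le2h.
\end{equation}
Otherwise, there is a path of length at most $2h+1$ through $X$ whose two ends, possibly
equal, lie in $A$. If the ends are joined to different sets $Z_i$, then these sets are at
distance at most $4h+1$. If they are joined to the same $Z_i$, we get a cycle of length
at most $2d+4h+1$. Both are impossible.

It remains to show that \eqref{eq:marginal}, with $Y=A$ and $\eps=1/h$, is nonnegative.
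We may assume that $X$ is connected. If $|X|<h$, then $X$ induces a tree, and
$\ell_A(v)\ge2$ for all $v\in X$ by \eqref{eq:one-edge} and the wideness of $N(A)$.
So \eqref{eq:marginal} is at least $(1-1/h)|X|-(|X|-1)>0$.
If $|X|\ge h$, choose for each edge between $X$ and $A$ a connected $h$-element subset
of $X$ containing its end. By \eqref{eq:one-edge} these subsets are pairwise disjoint,
so $e(X,A)\le|X|/h$. Now \eqref{eq:marginal} equals $\pi_{2/h}(X)+|X|/h-e(X,A)\ge0$.
\end{proof}

We will also use the following simple fact.

\begin{lemma}\label{lem:tree}
Consider an instance on a tree in which one or two vertices are precolored and all other
lists have size at least~2. If two vertices are precolored, suppose in addition that some
inner vertex of the path between them has a list of size at least~3.
Then the precoloring extends to a coloring.
\end{lemma}

\begin{proof}
If two vertices are precolored, first color the path greedily from both ends, finishing
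at the vertex with at least 3 colors. In both cases, the remaining vertices can then be
colored one by one so that each has a single colored neighbor at its turn.
\end{proof}

\section{Most vertices can be recolored locally}\label{s:loose}

Fix a coloring $c$. We call a set $U$ \emph{loose} if every $u\in U$ has a color
$a\in L(u)\setminus\{c(u)\}$ that does not conflict with $c(w)$ for any neighbor $w$ of $u$
outside~$U$. In other words, if we erase $c$ on $U$, then all residual lists have size
at least~2. Unions of loose sets are loose, and so are the components of a loose set.

\begin{lemma}\label{lem:loose}
Let $c$ be a coloring of an instance with $n$ vertices, maximum degree at most $\Delta$,
and lists of size at most $k$. Let $A$ be a $1/h$-closed set, let $Q$ be an arbitrary set
of vertices, and put $D=4kh$. For $i\ge0$, let $S_i$ consist of the vertices
$v\notin A\cup Q$ for which there is no loose set that contains $v$, avoids $A\cup Q$,
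and lies within distance $iD$ of~$v$. Then
$$
|S_i|\le\max\bigl\{n\exp(-i/D),\ 2h\Delta|Q|\bigr\}.
$$
\end{lemma}

\begin{proof}
Note that $S_{i+1}\subseteq S_i$. Write $S=S_i$ and suppose that $|S|>2h\Delta|Q|$.
It is enough to show that $|S\setminus S_{i+1}|\ge|S|/D$.

We define an auxiliary graph $\Gamma$, in which loops are allowed. Its \emph{nodes} are the
pairs $(v,a)$ with $v\in S$ and $a\in L(v)\setminus\{c(v)\}$. An edge $uv$ of $G$
\emph{blocks} the node $(v,a)$ if $a$ conflicts with $c(u)$. An edge blocks at most one node
at each of its ends. Consider the edges of $G$ with one end in $S$ and the other in
$S\cup A\cup Q$. If such an edge blocks two nodes, we join them in $\Gamma$.
If it blocks exactly one node, we put a loop at that node.

The graph $\Gamma$ has $\sum_{v\in S}(|L(v)|-1)$ nodes and at most
$e(S)+e(S,A)+\Delta|Q|$ edges, loops included. Since $A$ is $1/h$-closed, the number of nodes
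exceeds the number of edges by at least
$$
|S|/h-\Delta|Q|\ge|S|/(2h).
$$
Hence, at least $|S|/(2h)$ components of $\Gamma$ are trees without loops.
At most $k|S|/D=|S|/(4h)$ components have more than $D$ nodes. This leaves at least
$|S|/(4h)$ tree components with at most $D$ nodes each.

Let $K$ be one of them, and let $X$ be the set of vertices occurring in its nodes.
Then $X$ is connected and $|X|\le D$. Every neighbor $w$ of $X$ outside $S\cup A\cup Q$
belongs to a loose set $U_w$ that avoids $A\cup Q$ and lies within distance $iD$ of $w$.
Let $U$ be the union of $X$ and all these sets $U_w$.

We check that $U$ is loose. Only the vertices of $X$ need attention.
Let $(v,a)$ be a node of $K$, and let $u$ be a neighbor of $v$ such that $c(u)$ conflicts
with $a$. If $u\notin S\cup A\cup Q$, then $u\in U_u$. Otherwise, as $K$ has no loop,
the edge $uv$ joins $(v,a)$ to a node at $u$, and so $u\in X$. In both cases $u\in U$,
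as required.

The set $U$ avoids $A\cup Q$ and lies within distance $(i+1)D$ of every vertex of $X$.
Therefore, $X\subseteq S\setminus S_{i+1}$. A vertex occurs in fewer than $k$ components
of $\Gamma$, so $|S\setminus S_{i+1}|\ge|S|/(4kh)$.
\end{proof}

\section{One frozen vertex yields many}\label{s:frozen}

A \emph{pinning} is a pair $(P,c)$, where $c$ is a coloring of the whole instance and
$P\subseteq V$ is the set of \emph{pinned} vertices. A vertex $x$ is \emph{frozen} under
$(P,c)$ if every coloring that agrees with $c$ on $P$ also agrees with $c$ at $x$.
A pinning $(P',c')$ \emph{extends} $(P,c)$ if $P\subseteq P'$ and $c'$ agrees with $c$ on $P$.
A frozen vertex remains frozen under every extension.

\begin{lemma}\label{lem:bad}
Let $(P,c)$ be a pinning and $O\subseteq V\setminus P$. Suppose that at most one color of each
vertex of $O$ is declared \emph{bad}. Then there are a set $B\subseteq O$ and an extension
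$(P\cup(O\setminus B),c')$ such that $c'$ uses no bad color on $O\setminus B$ and all vertices
of $B$ are frozen.
\end{lemma}

\begin{proof}
Among the colorings that agree with $c$ on $P$, choose $c'$ so that the set $B$ of vertices
with bad colors is as small as possible. A coloring that agrees with $c'$ on
$P\cup(O\setminus B)$ can use bad colors only on $B$. By minimality, it uses the bad color
at every vertex of~$B$.
\end{proof}

Two features of the next lemma will be important. The number of pinned vertices per new
frozen vertex does not depend on $j$, and the new pinned set does not go deep into~$Y$.

\begin{lemma}\label{lem:grow}
Let $r=2h+3$ and $j\ge1$. Consider an instance of maximum degree at most $\Delta$ and girth
greater than $2jr+3$, with a $1/h$-closed set $Y$ and a pinning $(P,c)$.
Let $x\notin Y\cup P$ be a frozen vertex with $\ell_{Y\cup P}(x)\ge2$.
Suppose that no vertex other than $x$ within distance $jr$ of $x$ in $G-(Y\cup P)$ has a
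neighbor in $P\setminus Y$. Then there is an extension $(P\cup Z,c')$ such that
\begin{enumerate}
\item[(a)] $Z$ is connected, has radius at most $jr$, and $|Z|\le2^j\Delta^{r+1}$;
\item[(b)] $N(Z)$ contains $2^j$ vertices that are wide and frozen;
\item[(c)] every vertex of $Z$ is within distance 1 of $V\setminus Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the vertices within distance $jr$ of $x$ in $G-(Y\cup P)$, together with their
neighbors in $Y$. They induce a tree $\mathcal T$, which we root at $x$.
The vertices of $\mathcal T$ that lie in $Y$ are leaves.

We start with $Z=\emptyset$ and enlarge $Z$ step by step, keeping it a subtree of $\mathcal T$
that contains the root. The current pinning is always denoted by $(P\cup Z,c)$.
A \emph{bud} is a frozen vertex of $\mathcal T$ outside $Y\cup Z$ that is either the root or a
$Y$-wide child of a vertex of~$Z$. Initially, $x$ is a bud. We will justify the following step.

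\smallskip
\emph{Let $y$ be a bud of depth at most $(j-1)r$. Then we can extend the pinning by adding to
$Z$ the vertex $y$ and some of its descendants so that two descendants of $y$ become buds.
All these descendants are at most $r$ levels below~$y$.}
\smallskip

No bud is a descendant of another bud, so this step preserves the other buds.
Applying it for $j$ generations, that is, $2^j-1$ times, we obtain $2^j$ buds.
Each step adds at most $\Delta^{r+1}$ vertices to $Z$. This gives (a)--(c).

To carry out the step, count levels from $y$, which is at level~0.
Let $T$ consist of $y$ and of those descendants $v\notin Y$ of $y$ for which every vertex
at level greater than $h+2$ on the path from $y$ to $v$ is $Y$-narrow.
By Lemma~\ref{lem:narrow}, all levels in $T$ are at most $2h+2=r-1$.
No vertex of $T$ is currently pinned. The vertices of $N(T)$ are of three kinds:
\begin{enumerate}
\item[(i)] the parent of $y$ or, if $y=x$, the neighbors of $x$ in $P\setminus Y$;
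these are already pinned;
\item[(ii)] children of vertices of $T$ that lie in $Y$; they form a set $I$;
\item[(iii)] children of vertices of $T$ that lie outside $T\cup Y$; they form a set $O$.
\end{enumerate}
By the definition of $T$, every vertex of $O$ is $Y$-wide and has level at least $h+3$.

For $v\in T$, let $L'(v)$ be the set of colors in $L(v)$ that do not conflict with $c$ at the
neighbors of kinds (i) and (ii). We have $|L'(v)|\ge\ell_Y(v)\ge2$ for $v\ne y$.
Also $|L'(y)|\ge2$, by the assumption on $x$ if $y=x$, and because $y$ is $Y$-wide otherwise.
For each $v\in T$, choose $b(v)\in L'(v)\setminus\{c(v)\}$.
At a vertex of $O$ with parent $v$, declare bad the color that conflicts with $b(v)$, if there
is one. Apply Lemma~\ref{lem:bad} to the pinning $(P\cup Z\cup T\cup I,c)$, obtaining $B$ and $c'$.
When $T\cup I\cup(O\setminus B)$ is added to $Z$, all vertices of $B$ become buds.
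So it suffices to prove that $|B|\ge2$.

Suppose that $|B|\le1$. Keep $c'$ outside $T$ and consider the residual instance on~$T$.
A vertex $v$ with no child in $O$ has the list $L'(v)$. A vertex $v$ with no child in $B$ has
both $c(v)$ and $b(v)$ in its list. Precolor $y$ with $b(y)$. If $B$ is nonempty, also precolor
the parent $z$ of its unique vertex with $c(z)$. In that case $z$ has level at least $h+2$.
The $h+1$ vertices at levels $1,\ldots,h+1$ on the path from $y$ to $z$ have no children in $O$,
and one of them is $Y$-wide by Lemma~\ref{lem:narrow}. Its list has size at least~3.
Thus, Lemma~\ref{lem:tree} applies in either case. We obtain a coloring of the whole instance
that agrees with $c$ on the old set $P\cup Z$ and gives $y$ a color different from $c(y)$.
This is impossible, because $y$ is frozen.
\end{proof}

\section{The coloring theorem}\label{s:main}

\begin{theorem}\label{thm:main}
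There is an absolute constant $C$ with the following property.
Let $k\ge3$ and $0<\eps\le1$, and define $g_0(k,\eps)$ by \eqref{eq:g0}.
Then every $\eps$-sparse instance with lists of size at most $k$ and girth at least
$g_0(k,\eps)$ has a coloring. In particular, every graph of girth at least $g_0(k,\eps)$ and
maximum average degree at most $2(k-1-\eps)$ is $k$-colorable and $k$-choosable.
\end{theorem}

The main part of the proof is the following statement about instances of bounded degree.

\begin{lemma}\label{lem:nofrozen}
For all integers $k\ge3$, $h\ge2$, and $\Delta\ge kh$ there is $g_1=O(k^2h^4\log^2\Delta)$
such that the following holds. If a $2/h$-sparse instance with lists of size at most $k$,
maximum degree at most $\Delta$, and girth greater than $g_1$ has a coloring,
then no vertex has the same color in all of its colorings.
\end{lemma}

\begin{proof}
Let $r=2h+3$ and $D=4kh$, as before. Define, in this order,
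$$
i=\bigl\lceil D\ln(8kh\Delta^{6h+7})\bigr\rceil,\quad
R=iD,\quad
F=\Delta^{R+2},\quad
j=\bigl\lceil\log_2(8h\Delta F)\bigr\rceil,
$$
and put $g_1=4jr$. Then $R=O(k^2h^3\log\Delta)$ and $j=O(R\log\Delta)$, so $g_1$ has the
stated order. Since $j\ge R+2$, both $2jr+4h+1$ and $jr+2R+3$ are at most $g_1$.

Assume that some vertex is frozen under a pinning with no pinned vertices.
For every $t\ge1$ we will construct a pinning $(P,c)$ with
$P=Z_1\cup\dots\cup Z_t\cup Q$ such that
\begin{enumerate}
\item[(P1)] each $Z_s$ has properties (a) and (b) of Lemma~\ref{lem:grow};
\item[(P2)] the pairwise distances between $Z_1,\ldots,Z_t$ are at least $4h+2$;
\item[(P3)] $|Q|\le tF$.
\end{enumerate}
For $t>|V|$ this is a contradiction. For $t=1$, take $Q=\emptyset$ and apply
Lemma~\ref{lem:grow} with $Y=P=\emptyset$. Now suppose that the pinning has been constructed
for some $t$, and put $m=2^jt$. By (P1), (P3), and the choice of $j$,
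\begin{equation}\label{eq:sizes}
|Q|\le\frac m{8h\Delta}\qquad\text{and}\qquad|P|\le2\Delta^{r+1}m.
\end{equation}

\smallskip
\emph{Step 1: A closed region around the pinned vertices.}
By Lemma~\ref{lem:closure}, there is a $1/h$-closed set $Y$ that contains all vertices within
distance $4h+2$ of $P$ and satisfies
\begin{equation}\label{eq:Y}
|Y|\le kh\,\Delta^{4h+3}|P|\le2kh\,\Delta^{6h+7}m.
\end{equation}

\smallskip
\emph{Step 2: A frozen vertex that can be recolored in $G[Y]$.}
Let $A$ be the $1/h$-closed set obtained from $Z_1,\ldots,Z_t$ by Lemma~\ref{lem:distant}.
Then $A\subseteq Y$ and $P\subseteq A\cup Q$. By (P1) and (P2), there are $m$ distinct wide
frozen vertices in $N(Z_1\cup\dots\cup Z_t)$. They lie in $Y$ and, being wide, they do not
lie in~$A$. By \eqref{eq:sizes}, at most $m/4$ of them lie in~$Q$.

Apply Lemma~\ref{lem:loose} to the instance on $G[Y]$, the restriction of $c$, and the sets
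$A$ and $Q$. By \eqref{eq:sizes}, \eqref{eq:Y}, and the choice of $i$, we have $|S_i|\le m/4$.
Therefore, some frozen vertex $v$ belongs to a set $U\subseteq Y\setminus P$ that is loose in
$G[Y]$ and lies within distance $R$ of $v$. We may assume that $U$ is connected.
Then $U\cup N(U)$ induces a tree in $G$ and has at most $F$ vertices.
By Lemma~\ref{lem:tree}, there is a coloring $b$ of $G[U]$ with $b(v)\ne c(v)$ that does not
conflict with $c$ on $Y\setminus U$.

\smallskip
\emph{Step 3: A frozen vertex outside $Y$.}
Let $I=N(U)\cap Y$ and $O=N(U)\setminus Y$. Each vertex of $O$ has exactly one neighbor $u\in U$.
Declare bad its color that conflicts with $b(u)$, if there is one.
Apply Lemma~\ref{lem:bad} to the pinning $(P\cup U\cup I,c)$. We obtain a set $B\subseteq O$
of vertices that are frozen under an extension $(P',c')$, where
$$
P'=P\cup U\cup I\cup(O\setminus B).
$$
The set $B$ is nonempty. Otherwise, using $b$ on $U$ and $c'$ elsewhere, we would get a coloring
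of the whole instance that agrees with $c$ on $P$ and differs from it at the frozen vertex~$v$.
Fix a vertex $x\in B$.

\smallskip
\emph{Step 4: A new tree.}
Note that $x\notin Y\cup P'$ and $P'\setminus Y=O\setminus B$.
In $G-Y$ there is no path of length at most $jr+1$ from $x$ to another vertex of $O$,
since together with a path through $U$ it would form a cycle of length at most $jr+2R+3$.
In particular, $\ell_{Y\cup P'}(x)=\ell_Y(x)\ge2$.
Thus, Lemma~\ref{lem:grow} applies to $Y$, $(P',c')$, and $x$.
Let $Z_{t+1}$ be the set that it provides, and add $U\cup I\cup(O\setminus B)$ to~$Q$.

Condition (P1) holds for the new pinning, because frozen vertices stay frozen.
Condition (P3) holds, because $Q$ has gained at most $F$ vertices.
Finally, every vertex outside $Y$ is at distance at least $4h+3$ from $P$.
By part (c) of Lemma~\ref{lem:grow}, the set $Z_{t+1}$ is at distance at least $4h+2$ from each of
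$Z_1,\ldots,Z_t$. This is~(P2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $h=\lceil4/\eps\rceil$ and $\Delta=2k^2h$. If $C$ is large enough, then $g_0(k,\eps)$
exceeds the number $g_1$ given by Lemma~\ref{lem:nofrozen} for $k+1$, $h$, and $\Delta$.
Consider a counterexample to the theorem with the least number $n$ of vertices.
It has fewer than $kn$ edges, so at most $2kn/\Delta$ of its vertices have degree greater
than $\Delta$. By Lemma~\ref{lem:closure}, these vertices lie in an $\eps/2$-closed set $Y$ with
$$
|Y|\le\frac{2k}\eps\cdot\frac{2kn}\Delta\le\frac n2.
$$
Take a vertex $v\notin Y$. By minimality, $G-v$ has a coloring $c$.
The restriction of $c$ to $Y$ leaves a residual instance on $G-Y$ that is $2/h$-sparse,
has maximum degree at most $\Delta$, and has no coloring.
Add to the list of $v$ a new color that conflicts with nothing.
The instance remains $2/h$-sparse, and its lists have size at most $k+1$.
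It now has a coloring, which uses the new color at $v$ and agrees with $c$ elsewhere.
Moreover, every coloring uses the new color at $v$. This contradicts Lemma~\ref{lem:nofrozen}.
\end{proof}

The following known result shows that $\eps$ cannot be taken to be zero.

\begin{proposition}{\bf (Kostochka and Ne\v{s}et\v{r}il \cite{KostochkaN99};
see also \cite{AlonKRWZ16})\ }\label{prop:KN}
For all $k,g\ge3$ there is a non-$k$-colorable graph of girth at least $g$ all of whose
subgraphs have density at most $k-1$.
\end{proposition}

A critical graph could have low density and still contain a dense subgraph.
Lists of different sizes allow us to deal with this possibility.

\begin{corollary}\label{cor:critical}
Let $k\ge3$ and $0<\eps\le1$. Every $(k+1)$-critical graph with $n$ vertices and girth at least
$g_0(k,\eps)$ has more than $(k-1-\eps)n$ edges. Hence, for fixed $k$ and all sufficiently
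large~$g$,
$$
k-1-g^{-1/5}\le d_k(g)\le k-1.
$$
\end{corollary}

\begin{proof}
Consider the instance of ordinary $k$-coloring, and suppose that there are at most
$(k-1-\eps)n$ edges. Then $\pi_\eps(V)\ge0=\pi_\eps(\emptyset)$, so $\pi_\eps$ attains its
minimum at some proper subset $Y$ of $V$. This set is $\eps$-closed, and $G[Y]$ has a
$k$-coloring by criticality. The residual instance is $\eps$-sparse.
By Theorem~\ref{thm:main}, the coloring extends to $G$, a contradiction.

The lower bound on $d_k(g)$ follows because $g\ge g_0(k,g^{-1/5})$ for large $g$.
For the upper bound, take a $(k+1)$-critical subgraph of the graph from Proposition~\ref{prop:KN}.
\end{proof}

\section{An exponential lower bound for the width}\label{s:width}

We first show that, in graphs of large girth, the consistency algorithm cannot succeed
at a level much below the order of the smallest dense subgraph.

\begin{theorem}\label{thm:width}
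Let $k\ge3$ and $0<\eps\le1$, and let $G$ be a non-$k$-colorable graph of girth at least
$g_0(k,\eps/2)$. If all subgraphs of $G$ with at most $s$ vertices have density at most
$k-1-\eps$, then
$$
W_k(G)>\frac{\eps s}{4k}.
$$
\end{theorem}

\begin{proof}
Put $w=\lfloor\eps s/(4k)\rfloor$. Call a $k$-coloring $\psi$ of a set $P$ with $|P|\le w$
\emph{safe} if, for every set $X$ with $|X|\le s/2$, it extends to a proper $k$-coloring of
$G[P\cup X]$. We show that the safe colorings form a $w$-strategy.
They are proper, and a restriction of a safe coloring is safe.
The empty coloring is safe by Theorem~\ref{thm:main}.

Let $\psi$ be a safe coloring of $P$, where $|P|<w$, and let $x$ be a further vertex.
Among the sets of size at most $s$ that contain $P\cup\{x\}$, choose a set $Y$
minimizing $\pi_{\eps/2}$. Then
$$
\tfrac\eps2|Y|\le\pi_{\eps/2}(Y)\le\pi_{\eps/2}(P\cup\{x\})\le kw\le\tfrac\eps4s,
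$$
so $|Y|\le s/2$. Hence, $\psi$ extends to a proper coloring $\phi$ of $G[Y]$.

Let $X$ be any set with $|X|\le s/2$. For every $X'\subseteq X\setminus Y$ we have
$|Y\cup X'|\le s$, and therefore $\pi_{\eps/2}(Y\cup X')\ge\pi_{\eps/2}(Y)$.
This means that $Y$ is $\eps/2$-closed in $G[Y\cup X]$.
By Theorem~\ref{thm:main}, applied to the residual instance, $\phi$ extends to $G[Y\cup X]$.
Thus, the restriction of $\phi$ to $P\cup\{x\}$ is a safe extension of $\psi$.
It follows that $W_k(G)\ge w+1$.
\end{proof}

The density in Theorem~\ref{thm:width} cannot be raised to $k-1$, whatever positive constant
replaces $\eps/(4k)$. Indeed, the graphs from Proposition~\ref{prop:KN} would then satisfy the
assumption for every~$s$.

To pass from density to girth, we use a weak form of the Moore bound for irregular graphs.

\begin{proposition}{\bf (Alon, Hoory, and Linial \cite{AlonHL02})\ }\label{prop:moore}
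A graph of average degree $d\ge2$ and girth at least $g$ has more than $(d-1)^{g/2-1}$ vertices.
\end{proposition}

\begin{corollary}\label{cor:girth}
Let $k\ge3$ and $0<\eps\le1$. If $G$ is a non-$k$-colorable graph with $n$ vertices and girth
$g\ge g_0(k,\eps/2)$, then
$$
n\ge W_k(G)>\frac\eps{4k}\,(2k-3-2\eps)^{g/2-1}.
$$
\end{corollary}

\begin{proof}
The first inequality holds because an $n$-strategy would contain a proper $k$-coloring of~$G$.
By Proposition~\ref{prop:moore}, a subgraph of $G$ of density greater than $k-1-\eps$ has more
than $s=(2k-3-2\eps)^{g/2-1}$ vertices. Theorem~\ref{thm:width} now gives the second inequality.
\end{proof}

For fixed $k$ and large $g$ we may take $\eps=g^{-1/5}$, which yields~\eqref{eq:width}.

\begin{thebibliography}{99}

\bibitem{AlonHL02}
N.~Alon, S.~Hoory, and N.~Linial.
\newblock The {M}oore bound for irregular graphs.
\newblock {\em Graphs Combin.}, 18:53--57, 2002.

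\bibitem{AlonKRWZ16}
N.~Alon, A.~Kostochka, B.~Reiniger, D.~B. West, and X.~Zhu.
\newblock Coloring, sparseness and girth.
\newblock {\em Israel J. Math.}, 214:315--331, 2016.

\bibitem{AlonT92}
N.~Alon and M.~Tarsi.
\newblock Colorings and orientations of graphs.
\newblock {\em Combinatorica}, 12:125--134, 1992.

\bibitem{AtseriasD22}
A.~Atserias and V.~Dalmau.
\newblock Promise constraint satisfaction and width.
\newblock In {\em Proceedings of SODA 2022}, pages 1129--1153. SIAM, 2022.

\bibitem{ADV}
A.~Atserias, A.~Dawar, and O.~Verbitsky.
\newblock On the dynamic width of the 3-colorability problem.
\newblock arXiv:1312.5937, 2013.

\bibitem{BeameCMM05}
P.~Beame, J.~Culberson, D.~Mitchell, and C.~Moore.
\newblock The resolution complexity of random graph $k$-colorability.
\newblock {\em Discrete Appl. Math.}, 153:25--47, 2005.

\bibitem{DvorakP18}
Z.~Dvo\v{r}\'ak and L.~Postle.
\newblock Correspondence coloring and its application to list-coloring planar graphs
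without cycles of lengths 4 to 8.
\newblock {\em J. Comb. Theory, Ser. B}, 129:38--54, 2018.

\bibitem{Erdos59}
P.~Erd\H{o}s.
\newblock Graph theory and probability.
\newblock {\em Can. J. Math.}, 11:34--38, 1959.

\bibitem{Erdos62}
P.~Erd\H{o}s.
\newblock On circuits and subgraphs of chromatic graphs.
\newblock {\em Mathematika}, 9:170--175, 1962.

\bibitem{GouldLP22}
R.~Gould, V.~Larsen, and L.~Postle.
\newblock Structure in sparse $k$-critical graphs.
\newblock arXiv:2107.00976, 2021.

\bibitem{Haxell95}
P.~E. Haxell.
\newblock A condition for matchability in hypergraphs.
\newblock {\em Graphs Combin.}, 11:245--248, 1995.

\bibitem{KolaitisV95}
P.~G. Kolaitis and M.~Y. Vardi.
\newblock On the expressive power of {D}atalog: Tools and a case study.
\newblock {\em J. Comput. Syst. Sci.}, 51:110--134, 1995.

\bibitem{Kostochka78}
A.~V. Kostochka.
\newblock Degree, girth and chromatic number.
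\newblock In {\em Combinatorics (Keszthely, 1976)}, volume~18 of
{\em Colloq. Math. Soc. J\'anos Bolyai}, pages 679--696. North-Holland, 1978.

\bibitem{KostochkaN99}
A.~V. Kostochka and J.~Ne\v{s}et\v{r}il.
\newblock Properties of {D}escartes' construction of triangle-free graphs with high
chromatic number.
\newblock {\em Combin. Probab. Comput.}, 8:467--472, 1999.

\bibitem{KostochkaS00}
A.~V. Kostochka and M.~Stiebitz.
\newblock On the number of edges in colour-critical graphs and hypergraphs.
\newblock {\em Combinatorica}, 20:521--530, 2000.

\bibitem{KostochkaY14}
A.~Kostochka and M.~Yancey.
\newblock Ore's conjecture on color-critical graphs is almost true.
\newblock {\em J. Comb. Theory, Ser. B}, 109:73--101, 2014.

\bibitem{LiuP17}
C.-H. Liu and L.~Postle.
\newblock On the minimum edge-density of 4-critical graphs of girth five.
\newblock {\em J. Graph Theory}, 86:387--405, 2017.

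\bibitem{Molloy18}
M.~Molloy.
\newblock The freezing threshold for $k$-colourings of a random graph.
\newblock {\em J. ACM}, 65(2), 2018.

\bibitem{NesetrilZ96}
J.~Ne\v{s}et\v{r}il and X.~Zhu.
\newblock On bounded treewidth duality of graphs.
\newblock {\em J. Graph Theory}, 23:151--162, 1996.

\bibitem{Xu90}
S.~Xu.
\newblock The size of uniquely colorable graphs.
\newblock {\em J. Comb. Theory, Ser. B}, 50:319--320, 1990.

\end{thebibliography}

\end{document}
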